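# Efficient non-parametric estimation of a doubly-periodic Poisson intensity when both periods are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmers, Mangku and Zitikis (2007) proved asymptotic normality of a kernel estimator of a doubly-periodic Poisson intensity whose two periods are fixed and known. We construct an estimator that needs neither period and lets the number $K$ of short periods in a long one grow with the window length $n$. The amplitudes are assumed bounded away from zero and infinity, and the intensity positive and Lipschitz near the target point, which is interior to a short period. An unknown short period requires an identifiability condition and a known lower bound. If the bandwidth satisfies $h\to0$, $nh\to\infty$ and $hK\log(2K)\to0$, the estimator is asymptotically normal. Its variance is smaller than the earlier one unless all amplitudes coincide, and it is optimal, in a local minimax sense, for estimators with the same centering. Over small Hölder balls of order $\beta\ge1$, with $K\le M$ and $M\log M=o(n)$, the minimax squared risk has order $n^{-2\beta/(2\beta+1)}+M\log M/n$. When the second term dominates, we find its exact constant.

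**Keywords and phrases:** Poisson process, doubly-periodic intensity function, unknown period, kernel estimation, asymptotic normality, efficiency, minimax risk.

## 1 Introduction and the model

Arrival rates often follow a short cycle whose height changes along a longer one. Garrido and Lu (2004) and Lu and Garrido (2005) modelled such rates parametrically, with hurricane counts in mind. Helmers, Mangku and Zitikis (2007), henceforth HMZ, gave a non-parametric estimator and derived its bias, variance and normal limit. They took both periods as known and pointed to the difficulty of removing that assumption. To our knowledge, theirs is still the sharpest non-parametric result for this model. Gervini and Kopischke (2026) study a related product model for Cox processes, with known periods and splines of fixed dimension.

More is known for a single cycle. Period estimators for Poisson processes are due to Vere-Jones (1982), Helmers and Mangku (2003), Bebbington and Zitikis (2004), and Belitser, Serra and van Zanten (2013). Helmers, Mangku and Zitikis (2003, 2005) analyze kernel estimators with a plug-in period. For regression and white noise, see Golubev (1988), Hall, Reimann and Rice (2000), Castillo (2007), Genton and Hall (2007), and Serra (2026). Sun, Hart and Genton (2012) and Vogt and Linton (2014) estimate a fixed integer period. Our setting has two further difficulties. The short period is not a period of the observed intensity, and the long period may be too long to be identified from the data.

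We observe a Poisson process $X$ in the window $[0,n]$. Its intensity is

$$\lambda(t)=\lambda_S(t)\lambda_L(t),\qquad \lambda_S(t)=f(t/\tau),\qquad \lambda_L(t)=a_{\lfloor t/\tau\rfloor},\tag{1.1}$$

where the shape $f\ge0$ is 1-periodic and locally integrable, and the amplitudes $a_j>0$ satisfy $a_{j+K}=a_j$. The long period is $T=K\tau$. We call $[j\tau,(j+1)\tau)$ the $j$th *cell* and put $\bar a=K^{-1}\sum_{j=0}^{K-1}a_j$. The target is $\lambda(s)$ at a point $s=(k+x)\tau\in[0,T)$, with $k$ an integer and $0<x<1$.

When $\tau$ is unknown, we must rule out a factorization with shorter cells. Call $f$ *primitive* if there is no $\rho\in(0,1)$ such that

$$a'_{\lfloor y\rfloor}f(y)=a''_{\lfloor y/\rho\rfloor}\,g(y/\rho)\quad\text{for almost all } y>0\tag{1.2}$$

for some numbers $a'_j>0$, $a''_j\ge0$ and some 1-periodic $g\ge0$. Every continuous positive $f$ with minimal period 1 is primitive. Indeed, (1.2) would make $f(y+\rho)/f(y)$ a continuous step function, hence a constant, and integration over a period shows that the constant is 1.

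Section 2 defines the estimator and Section 3 states its properties. Lemmas are collected in Section 4, and the theorems are proved in Section 5.

## 2 Constructing an estimator

Fix $\eta\in(0,1/20]$ and a bounded kernel $\kappa$ that vanishes outside $[-1,1]$ and has integral 1. We use sequences $h,\epsilon>0$, $H\ge1$ and integers $Q\ge1$ such that

$$h\to0,\quad nh\to\infty,\quad \epsilon\to0,\quad \epsilon\ge1/\log n,\quad Q\log(2Q)=o(n).\tag{2.1}$$

The *default tuning* is $\epsilon=1/\log(1/h)$, $H=1/h$ and $Q=\lceil n/\log^2n\rceil$.

**The short period.** If $\tau$ is known, put $\hat\tau=\tau$, $X_2=X$ and $\epsilon=0$, and ignore all conditions on $\epsilon$. Otherwise, let $\tau_0>0$ be a known lower bound for $\tau$. Assign each observed point independently to $X_1$ with probability $\epsilon$, and to $X_2$ otherwise. The two resulting Poisson processes are independent.

Let $\phi_m(y)=\sin(\pi my)\mathbf 1\{0\le y\le1\}$. For a trial period $\sigma$, define

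$$\hat\Gamma_{ml}(\sigma)=\frac1{n\epsilon^2}\sum_{0\le j<\lfloor n/\sigma\rfloor}\ \sum_{t\ne t'\in X_1}\phi_m(t/\sigma-j)\,\phi_l(t'/\sigma-j),$$

$$\hat D(\sigma)=\sum_{m\ge1}2^{-m}\big(\hat\Gamma_{11}\hat\Gamma_{mm}-\hat\Gamma_{1m}^2\big).$$

This contrast measures how far the pieces of $\lambda$ on consecutive intervals of length $\sigma$ are from being proportional. Let $\tilde\tau$ be the smallest grid point $\tau_0+in^{-2}\le\sqrt n$, $i=0,1,\dots$, at which $\hat D\le n^{-1/4}$. If there is none, put $\tilde\tau=\tau_0$. Then let $\hat\tau$ be the smallest maximizer over $|\sigma-\tilde\tau|\le1/n$ of

$$I(\sigma)=\sum_{m\ge1}2^{-m}\Big|\frac1{n\epsilon}\int e^{2\pi \mathrm i mt/\sigma}X_1(dt)\Big|^2 .$$

Periodograms with several harmonics go back at least to Golubev (1988). Put $\hat N=\lfloor n/\hat\tau\rfloor$ and $\hat k=\lfloor s/\hat\tau\rfloor$.

**The amplitude.** Let $w(y)=\min\{1,y/\eta,(1-y)/\eta\}_+$, and form the tapered counts

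$$Y_j=\int w(t/\hat\tau-j)\,X_2(dt).$$

For $1\le q\le Q$, let $\nu_q$ be the uniform distribution on the first $\lceil(1-2\eta)\hat N/q\rceil$ terms of $0,q,2q,\dots$. Let $\nu_q'$ be the uniform distribution on the first $\lceil\eta\hat N/q\rceil$ terms. For a distribution $\nu$, write $S(\nu)=\big(\sum_j\nu(j)Y_{\hat k+j}\big)^{1/2}$.

Averaging along a true period does not change a periodic sequence. Hence, when $q$ is a period of the amplitudes,

$$\Delta(q,r)=|S(\nu_r)-S(\nu'_q*\nu_r)|+|S(\nu_q*\nu'_r)-S(\nu'_q*\nu'_r)|$$

should be small for every $r$. Define

$$\ell(r)=\log(2r)+\log_+(r/H),\qquad t_r=(1+13\eta)\sqrt{\frac{r\ell(r)}{2\hat N}},\qquad \Omega(q)=\max_{r\le Q}\,[\Delta(q,r)-t_r]_+ .$$

Apply the triangle inequality along the chain $\nu_r,\ \nu'_q*\nu_r,\ \nu'_q*\nu'_r,\ \nu_q*\nu'_r,\ \nu_q$. This gives

$$|S(\nu_q)-S(\nu_r)|\le\Delta(q,r)+\Delta(r,q)\le\Omega(q)+t_q+\Omega(r)+t_r .$$

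So the closed intervals $J_q$ with centers $S(\nu_q)$ and radii $\Omega(q)+t_q$ intersect pairwise, and therefore have a common point. Let $\hat b$ be the square of the midpoint of $\bigcap_{q\le Q}J_q$. No value of $K$ is ever selected.

This step adapts ideas from bandwidth selection: the comparisons of Lepski (1990), the intersecting intervals of Goldenshluger and Nemirovski (1997), and the double smoothing of Goldenshluger and Lepski (2011).

**The intensity.** Put

$$G=\frac1{(1-\epsilon)\hat Nh}\sum_{0\le j<\hat N}\int\kappa\Big(\frac{t-s-(j-\hat k)\hat\tau}h\Big)X_2(dt),\qquad \bar Y=\frac1{\hat N}\sum_{0\le j<\hat N}Y_j .$$

Our estimator is

$$\hat\lambda_n(s)=\frac{\hat b\,G}{\max(\bar Y,1/n)}.\tag{2.2}$$

HMZ divide the local count in each cell by its estimated amplitude and then average. In (2.2) the counts are pooled first, as the Poisson likelihood suggests.

## 3 Statistical properties

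Fix a constant $B\geq 2$ and a compact set $\mathcal F\subset L^1[0,1]$ of non-negative, non-zero shapes. **If $\tau$ is unknown, every member of $\mathcal F$ is assumed primitive.** Let $\Theta(M)$ consist of all $(\tau,f,(a_j),K,s)$ with $K\le M$ that satisfy two conditions:

* **(A1)** $\tau_0\le\tau\le B$, $f\in\mathcal F$, and $1/B\le a_j\le B$ for all $j$.
* **(A2)** $1/B\le x\le1-1/B$, $1/B\le f(x)\le B$, and $f$ has Lipschitz constant at most $B$ on $(x-1/B,x+1/B)$.

The estimator uses neither $B$ nor $\mathcal F$. All parameters may vary with $n$. For a fixed model and a fixed $s\notin\tau\mathbb Z$ with $\lambda(s)>0$, both conditions hold for suitable constants whenever $\lambda_S''(s)$ exists.

We write $\|\cdot\|_\alpha$ for the $L^\alpha(\mathbf P)$ norm. Integrals of shapes are over $[0,1]$. Define

$$\lambda_h(s)=\int\kappa(u)\lambda(s+hu)\,du,\qquad V=\frac{\tau\lambda(s)\lambda_L(s)}{\bar a}\int\kappa^2,\qquad U=\frac{\lambda(s)^2}{a_k\int f},$$

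$$c_\eta=(1+13\eta)\sup_{f\in\mathcal F}\Big(\int f\Big/\int wf\Big)^{1/2}.$$

Since $\mathcal F$ is compact, $c_\eta\to1$ as $\eta\downarrow0$.

**Theorem 3.1** *Assume (2.1). Then $\hat\lambda_n(s)=\lambda_h(s)+Z_n+R_n$, where, uniformly over $\Theta(Q)$,*

$$\mathbf E Z_n=0,\qquad \frac{nh}V\,\mathbf EZ_n^2\to1,\qquad \sqrt{\frac{nh}V}\,Z_n\to_d\mathcal N(0,1),$$

*and*

$$\|R_n\|_2\le(c_\eta+o(1))\sqrt{\frac{2UK\ell(K)}n}+C\sqrt{\frac{K+H^{1/(1+\eta)}+\epsilon^{-1}}n}.\tag{3.1}$$

*The constant $C$ depends only on $\mathcal F,B,\tau_0,\kappa,\eta$. If $\tau$ is known, the term $\epsilon^{-1}$ is absent.*

**Corollary 3.1** *In Theorem 3.1, let $H\le1/h$ and $h/\epsilon\to0$, as under the default tuning. If $hK\log(2K)\to0$, then*

$$\mathbf E\hat\lambda_n(s)=\lambda_h(s)+o\big((nh)^{-1/2}\big),\qquad \mathbf{Var}\,\hat\lambda_n(s)=\frac{V+o(1)}{nh},$$

*and $\sqrt{nh/V}\,(\hat\lambda_n(s)-\lambda_h(s))\to_d\mathcal N(0,1)$. If moreover $\tau,f,x$ are fixed, $f''(x)$ exists, $\kappa=\frac12\mathbf 1_{[-1,1]}$ and $nh^5=O(1)$, then*

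$$\sqrt{\frac{nh}V}\Big(\hat\lambda_n(s)-\lambda(s)-\frac16\lambda_S''(s)\lambda_L(s)h^2\Big)\to_d\mathcal N(0,1),\qquad V=\frac{\tau\lambda(s)\lambda_L(s)}{2\bar a}.\tag{3.2}$$

Corollary 3.1 of HMZ has the same centering as (3.2). It requires $\tau$ and $K$ to be known and fixed, and it requires $nh^4\to\infty$ where we need $nh\to\infty$. Its variance constant is

$$V\cdot\bar a\cdot\frac1K\sum_{j=0}^{K-1}\frac1{a_j}.$$

This exceeds $V$ unless all amplitudes are equal, and the ratio can be arbitrarily large. For two amplitudes $1$ and $A$ it is $(1+A)^2/(4A)$.

For the lower bounds, let $\beta\ge1$, and let $f_0$ be a positive function with minimal period 1 and finite Hölder norm of order $\beta$. This norm controls the derivatives up to order $\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ be a closed ball of 1-periodic functions around $f_0$ in that norm. Its radius is taken so small that all members are positive and have minimal period 1. This is possible because $f_0$ has finitely many non-zero Fourier coefficients whose indices have greatest common divisor 1.

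The ball is compact in $L^1$ and its members are primitive. In the next two theorems $\mathcal F=\mathcal F_\beta$, and $B\geq\tau_0$ is so large that every member meets the conditions on $f$ in (A2). Infima are over all estimators, including randomized ones.

**Theorem 3.2** *Fix $\tau,K,(a_j),s$ satisfying (A1) and (A2). If $h\to0$ and $nh^{2\beta+1}\to\infty$, then*

$$\inf_{\lambda^*}\ \sup_{f\in\mathcal F_\beta}\ \frac{nh}V\,\mathbf E\big(\lambda^*-\lambda_h(s)\big)^2\to1,$$

*even when $\lambda^*$ may use $\tau$, $K$ and the amplitudes. The default estimator $\hat\lambda_n(s)$, which uses none of them, attains the limit.*

Thus $V$ cannot be reduced without changing the centering. We now turn to $\lambda(s)$ itself. Put

$$H_\beta=n^{1/(2\beta+1)},\qquad \mathcal R(\lambda^*,M)=\sup_{\Theta(M)}U^{-1}\mathbf E\big(\lambda^*-\lambda(s)\big)^2,\qquad \mathcal R(M)=\inf_{\lambda^*}\mathcal R(\lambda^*,M).$$

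**Theorem 3.3** *Let $M=M_n$ be positive integers with $M\log M=o(n)$.*

1. *We have $\mathcal R(M)\asymp n^{-2\beta/(2\beta+1)}+M\log M/n$. This order is attained by $\hat\lambda_n(s)$ with $h=1/H_\beta$, default $\epsilon$ and $H$, any $Q\ge M$ allowed by (2.1), and a kernel whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish.*
2. *If $M\log M/H_\beta\to\infty$, then*
$$\mathcal R(M)=(2+o(1))\,\frac{M\log M}n .$$
3. *If $M\ge H_\beta$, every estimator with $\mathcal R(\lambda^*,1)=O(n^{-2\beta/(2\beta+1)})$ satisfies*
$$\mathcal R(\lambda^*,M)\ge(2+o(1))\,\frac{M\log(M^2/H_\beta)}n .$$
*The estimator of part 1 meets this constraint and attains the bound up to the factor $c_\eta^2$.*

*If $M\log M/n$ does not tend to zero, neither does $\mathcal R(M)$.*

Part 3 gives the exact cost of remaining rate-optimal when there is no long cycle. The lower bounds are proved with $\tau$ known, so ignorance of $\tau$ costs nothing in these statements. Ignorance of $K$ costs a logarithm: if $K$ is known and $\hat b$ is replaced by $S(\nu_K)^2$, the proof gives $\|R_n\|_2^2\le C(K+\epsilon^{-1})/n$. We do not treat adaptation to $\beta$, or points $s$ on a cell boundary, where $\lambda$ may jump.

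## 4 Auxiliary results

Throughout, $n$ is large, and $c,C$ are positive constants that are uniform over $\Theta(Q)$. They may depend on the order of a moment. Compactness of $\mathcal F$ gives $c\le\int wf\le\int f\le C$.

We use one elementary bound twice. Let $\phi$ be Lipschitz and vanish outside $[0,1]$. If $n|\sigma-\tau|\le2$ and $0\le j\le n/\sigma$, then

$$\Big|\int\phi(t/\sigma-j)\lambda(t)\,dt-\tau a_j\int\phi f\Big|\le C\,\mathrm{Lip}(\phi)\,n|\sigma-\tau|.\tag{4.1}$$

Indeed, $\phi(t/\sigma-j)-\phi(t/\tau-j)$ is supported on a set meeting boundedly many cells, and there $|t/\sigma-t/\tau|\le Cn|\sigma-\tau|$.

**Lemma 4.1** *Let $A$ be the integral of a function $0\le g\le v$ with respect to a Poisson process. Put $\mu=\mathbf EA\in(0,\infty)$ and $\zeta=|\sqrt A-\sqrt\mu|$. Then*

$$\mathbf P(\zeta\ge z)\le2e^{-z^2/v}\quad(z>0),\qquad \mathbf P(\zeta\ge z)\le2e^{-2(1-\eta)z^2/v}\quad(0<z\le\eta\sqrt\mu/2).$$

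*Consequently $\|\zeta\|_\alpha\le C_\alpha\sqrt v$ and $\|A-\mu\|_\alpha\le C_\alpha(\sqrt{v\mu}+v)$ for all $\alpha\ge1$.*

**Proof.** By convexity, $\log\mathbf Ee^{\theta A/v}\le(\mu/v)(e^\theta-1)$ for real $\theta$. Chernoff's inequality bounds the upper tail at $y^2\mu$ for $y\ge1$, and the lower tail for $0\le y\le1$, by $\exp(-\mu\varphi(y)/v)$, where $\varphi(y)=2y^2\log y-y^2+1$. Now

$$\varphi(y)-(y-1)^2=2y(y\log y-y+1)\ge0 .$$

Also $\varphi(1)=\varphi'(1)=0$, and $\varphi''(y)=4+4\log y\ge4(1-\eta)$ for $y\ge1-\eta/2$. Taking $y=1\pm z/\sqrt\mu$ gives the tail bounds. The moment bounds follow by integration and from $|A-\mu|\le2\sqrt\mu\,\zeta+\zeta^2$. $\square$

We apply the last moment bound to signed or complex integrands by splitting them into non-negative parts.

Next, put $N_\sigma=\lfloor n/\sigma\rfloor$ and $v_{j,m}=\int\phi_m(t/\sigma-j)\lambda(t)\,dt$. The second factorial moment formula for Poisson processes gives

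$$\Gamma_{ml}:=\mathbf E\hat\Gamma_{ml}=n^{-1}\sum_{j<N_\sigma}v_{j,m}v_{j,l}.$$

Define $D$ from $\Gamma$ as $\hat D$ was defined from $\hat\Gamma$. By Lagrange's identity,

$$D(\sigma)=\frac1{2n^2}\sum_{j,j'<N_\sigma}d(j,j'),\qquad d(j,j')=\sum_{m\ge1}2^{-m}\big(v_{j,1}v_{j',m}-v_{j,m}v_{j',1}\big)^2.\tag{4.2}$$

**Lemma 4.2** *If all members of $\mathcal F$ are primitive, then $D(\sigma)\ge c$ for all large $n$ and all $\sigma\in[\tau_0,\tau-1/n]$, uniformly under (A1).*

**Proof.** Otherwise there are parameters $\tau_n,f_n,(a_{j,n})$ and points $\sigma_n$ with $D(\sigma_n)\to0$ along a subsequence. We may assume that $\tau_n\to\tau$, that $f_n\to f\in\mathcal F$ in $L^1$, and that $\rho_n=\sigma_n/\tau_n\to\rho\in(0,1]$.

Call $\vartheta\in\mathbb R$ *frequent* if, for every $\gamma>0$, the proportion of indices $j<N_{\sigma_n}/2$ with $\mathrm{dist}(j\rho_n-\vartheta,\mathbb Z)<\gamma$ has a positive lower limit. The point $0$ is frequent. Indeed, some arc of length less than $\gamma$ contains a fixed proportion of the points $j\rho_n \bmod 1$, and we can subtract the smallest of the corresponding indices from the others.

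We claim that for every frequent $\vartheta$ there are sequences $a^{(1)},a^{(2)}$ in $[1/B,B]^{\mathbb Z}$ with the following property. Writing $F_1(y)=a^{(1)}_{\lfloor y\rfloor}f(y)$ and $F_2(y)=a^{(2)}_{\lfloor y\rfloor}f(y)$, the two functions

$$z\mapsto F_1(\rho(i+z)),\qquad z\mapsto F_2(\vartheta+\rho(i'+z))\tag{4.3}$$

are linearly dependent in $L^1[0,1]$ for all integers $i,i'\ge0$.

To prove this, fix $\gamma>0$ and an integer $L$. By (4.2), the quantities $\sum_{0\le i,i'\le L}d(j+i,j'+i')$ have sum $o(n^2)$ over $j,j'<N_{\sigma_n}/2$. For a positive proportion of these pairs, $j\rho_n$ and $j'\rho_n-\vartheta$ are both within $\gamma$ of an integer. So the quantity tends to zero for some sequence of such pairs.

Let $\gamma\to0$ and $L\to\infty$ slowly. We obtain indices $j_n,j_n'$ and integers $l_n,l_n'$ such that

$$j_n\rho_n-l_n\to0,\qquad j_n'\rho_n-l'_n\to\vartheta,\qquad d(j_n+i,j_n'+i')\to0\quad\text{for all }i,i'\ge0 .$$

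Along a further subsequence, the amplitude sequences shifted by $l_n$ and $l'_n$ converge coordinatewise. Call the limits $a^{(1)}$ and $a^{(2)}$. Translations and dilations act continuously on $L^1_{\rm loc}$. Hence $v_{j_n+i,m}$ and $v_{j'_n+i',m}$ converge to $\rho\tau$ times the integrals of $\phi_m$ against the functions (4.3).

All the determinants in $d$ vanish in the limit. If one of the two functions has integral zero against $\phi_1$, it is zero, being non-negative. Otherwise their sine coefficients are proportional, and so are the functions. This proves the claim.

Suppose first that $\rho<1$, and take $\vartheta=0$. Some piece $F_2(\rho(i'+\cdot))$ is non-zero; call it $g$. Every piece of $F_1$ is a non-negative multiple of $g$. This is (1.2), a contradiction.

Suppose now that $\rho=1$. The numbers $e_n=1-\rho_n$ tend to zero and satisfy $e_nN_{\sigma_n}/2\ge1/(4B^2)$. Modulo 1, the points $j\rho_n\equiv-je_n$ therefore move in equal, vanishing steps through a total length of about $1/(4B^2)$ or more. So $\vartheta=-1/q$ is frequent for any integer $q>4B^2$.

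With $i=i'=0$, both functions (4.3) are non-zero, since each covers a full period of $f$. Thus $f(z)=c_0f(z-1/q)$ almost everywhere on $(1/q,1)$, for some $c_0>0$. Then (1.2) holds with $\rho=1/q$, $a'_j=1$, $a''_j=c_0^{\,j\bmod q}$ and $g(z)=f(z/q)$ on $[0,1)$. This is again a contradiction. $\square$

**Lemma 4.3** *Let $\tau$ be unknown and put $\delta=n|\hat\tau-\tau|$. There is an event $\mathcal E$, determined by $X_1$, on which $\delta\le n^{-1/4}$ and for which*

$$\mathbf P(\mathcal E^c)=O(n^{-\alpha})\ \text{ for every }\alpha,\qquad \|\delta\mathbf 1_{\mathcal E}\|_2\le C(n\epsilon)^{-1/2}.$$

**Proof.** We first locate $\tilde\tau$. For $\tau_0\le\sigma\le B+1$, the summands over $j$ in $\hat\Gamma_{ml}$ are independent. Each is dominated by the square of a Poisson variable with bounded mean. The Marcinkiewicz–Zygmund inequality gives $\|\hat\Gamma_{ml}-\Gamma_{ml}\|_\alpha\le C\epsilon^{-2}n^{-1/2}$, uniformly in $m,l,\sigma$. Since $|\Gamma_{ml}|\le C$, the same bound holds for $\|\hat D-D\|_\alpha$.

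There are $O(n^2)$ grid points below $\tau+n^{-2}$, and $\epsilon\ge1/\log n$. By Markov's inequality with high moments, $|\hat D-D|\le n^{-1/4}/2$ at all of them, outside an event whose probability is smaller than every power of $1/n$. Call the complementary event $\mathcal E_0$.

At the grid point in $[\tau,\tau+n^{-2})$, (4.1) and (4.2) give $D\le C/n$. On $\mathcal E_0$ this point passes the test. Hence $\tilde\tau<\tau+n^{-2}$ and $D(\tilde\tau)\le2n^{-1/4}$. Lemma 4.2 now gives $|\tilde\tau-\tau|\le1/n$ on $\mathcal E_0$.

For the second stage, write $1/\sigma=1/\tau+u/n$ and regard $I$ as a function of $u$. On $\mathcal E_0$, the search interval contains $u=0$ and lies in a fixed interval $|u|\le u_0$. Decompose the $m$th normalized integral in $I$ as $\Lambda_m(u)+E_m(u)$, where $\Lambda_m$ is its mean. Let $N=\lfloor n/\tau\rfloor$ and $\hat f_m=\int e^{2\pi\mathrm imy}f(y)\,dy$. Then

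$$\Lambda_m(u)=\frac\tau n\,\hat f_m\sum_{j<N}a_je^{\mathrm i\omega j}+O(m/n),\qquad \omega=2\pi mu\tau/n .$$

Positivity of the amplitudes gives

$$\Big|\sum_{j<N}a_je^{\mathrm i\omega j}\Big|^2\le\Big(\sum_{j<N}a_j\Big)^2-B^{-2}\sum_{j,j'<N}\big(1-\cos\omega(j-j')\big).$$

Primitive shapes are not constant. By compactness there is therefore an $m_0$ with $\max_{1\le m\le m_0}|\hat f_m|\ge c$ on $\mathcal F$. For $m\le m_0$ and $|u|\le u_0$, the last double sum is at least $cN^2u^2$; it suffices to keep the pairs with $|j-j'|$ below a small fixed multiple of $N$. Thus $\bar I=\sum_m2^{-m}|\Lambda_m|^2$ satisfies

$$\bar I(u)\le\bar I(0)-cu^2+C/n,\qquad |u|\le u_0.\tag{4.4}$$

By Lemma 4.1, $E_m(u)$ and its first two derivatives have $L^\alpha$ norms at most $Cm^2(n\epsilon)^{-1/2}$. The fundamental theorem of calculus gives the same bound for $\xi_m=\sup_{|u|\le u_0}(|E_m|+|E_m'|)$. Since $|\Lambda_m|+|\Lambda_m'|\le Cm$,

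$$\sup_{|u|\le u_0}|(I-\bar I)'|\le\Xi:=C\sum_m2^{-m}(m\xi_m+\xi_m^2),\qquad \|\Xi\|_\alpha\le C(n\epsilon)^{-1/2}.$$

On $\mathcal E_0$ the maximizer $\hat u$ satisfies $I(\hat u)\ge I(0)$. By (4.4), $c\hat u^2\le|\hat u|\Xi+C/n$, and so $\delta\le C(\Xi+n^{-1/2})$. Take $\mathcal E=\mathcal E_0\cap\{\delta\le n^{-1/4}\}$ and apply Markov's inequality once more. $\square$

When $\tau$ is known, let $\mathcal E$ be the whole sample space and $\delta=0$. A star will denote conditioning on $X_1$. On $\mathcal E$ we have $\hat k=k$ and $\hat N=n/\tau+O(1)$. By (4.1),

$$\mathbf E^*Y_j=b_j+O(\delta)\quad(0\le j<\hat N),\qquad b_j=(1-\epsilon)\tau a_j\int wf\in[c,C].\tag{4.5}$$

**Lemma 4.4** *Put $p=1+\eta$. On $\mathcal E$, uniformly over $\Theta(Q)$,*

$$\|\hat b-b_k\|^*_{2p}\le(2+o(1))\sqrt{b_k}\,t_K+C\delta+C\sqrt{(K+H^{1/p})/n}.$$

**Proof.** Since $k<K\le Q=o(n)$, every average $S(\nu)^2$ in the construction involves only indices below $\hat N$. It is a Poisson integral of a function with values in $[0,\max_j\nu(j)]$, and its conditional mean lies in $[c,C]$. Write

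$$\zeta(\nu)=\big|S(\nu)-(\mathbf E^*S(\nu)^2)^{1/2}\big|.$$

The sequence $(b_j)$ has period $K$. So, by (4.5), the two averages compared in either term of $\Delta(K,r)$ have the same mean up to $O(\delta)$. Therefore

$$\Delta(K,r)\le C\delta+\zeta(\nu_r)+\zeta(\nu_K'*\nu_r)+\zeta(\nu_K*\nu_r')+\zeta(\nu_K'*\nu_r').\tag{4.6}$$

All four distributions have maximal mass at most $r/(\eta\hat N)$. By Lemma 4.1, each $\zeta$ in (4.6) satisfies

$$\|\zeta\|^*_\alpha\le C\sqrt{r/n}.\tag{4.7}$$

Let $\chi_r$ be the positive part of the sum of these four variables minus $t_r$. Then $\Omega(K)\le C\delta+\max_r\chi_r$. We bound the moments of order $\alpha\in\{2p,4p\}$ of $\chi_r$ in two cases, according to the size of $g=\gcd(K,r)$.

*Case 1: $g>\eta^3r$.* Here $r$ is a divisor of $K$ times an integer below $\eta^{-3}$. By (4.7) and $r\le n$, the sum of $\mathbf E^*\chi_r^\alpha$ over all such $r$ is at most

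$$Cn^{-p}\sum_{g\mid K}g^p\le Cn^{-p}K^p\sum_{i\ge1}i^{-p}\le C(K/n)^p.\tag{4.8}$$

*Case 2: $g\le\eta^3r$.* Each convolution in (4.6) is the law of $iK+i'r$, where $i$ and $i'$ are independent and uniform on $m\ge\eta\hat N/K$ and $m'\ge\eta\hat N/r$ consecutive integers. A given value of $iK+i'r$ determines $i$ modulo $r/g$. So it arises from at most $1+mg/r$ pairs, and the maximal mass is at most

$$\frac1{mm'}+\frac g{rm'}\le\frac r{\eta\hat N}\Big(\frac K{\eta\hat N}+\frac gr\Big)\le\frac{2\eta^2r}{\hat N}.$$

Put $z_r=(r\ell(r)/(2\hat N))^{1/2}$. Since $\ell(r)\le2\log(2r)$, (2.1) gives $\max_{r\le Q}z_r\to0$. The first tail bound of Lemma 4.1 gives, for each of the three convolutions,

$$\mathbf P^*(\zeta>3\eta z_r)\le2e^{-9\ell(r)/4}.$$

The second tail bound gives

$$\mathbf P^*\big(\zeta(\nu_r)>(1+4\eta)z_r\big)\le2\exp\{-(1-\eta)(1-2\eta)(1+4\eta)^2\ell(r)\}.$$

These four thresholds add up to $t_r$. For $\eta\le1/20$ we have

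$$\tfrac94(1-\eta)\ge p,\qquad (1-\eta)^2(1-2\eta)(1+4\eta)^2\ge(1-4\eta)(1+8\eta)\ge p .$$

Apply Hölder's inequality in the form

$$\mathbf E^*[\zeta^\alpha\mathbf 1\{\zeta>z\}]\le\|\zeta^\alpha\|^*_{1/\eta}\,\mathbf P^*(\zeta>z)^{1-\eta}.$$

Together with (4.7), it yields $\mathbf E^*\chi_r^\alpha\le C(r/n)^pe^{-p\ell(r)}$. The sum over all $r$ in Case 2 is therefore at most

$$Cn^{-p}\sum_{r\ge1}\min\{1,(H/r)^p\}\le CHn^{-p}.\tag{4.9}$$

The midpoint defining $\hat b$ belongs to $J_K$. Its distance from $\sqrt{b_k}$ is thus at most $t_K+\Psi$, where $\Psi=\max_r\chi_r+\zeta(\nu_K)+C\delta$. By (4.7)–(4.9),

$$\|\Psi\|^*_{2p}+\|\Psi^2\|^*_{2p}\le C\delta+C\sqrt{(K+H^{1/p})/n}.$$

Finally, $|\hat b-b_k|\le2\sqrt{b_k}(t_K+\Psi)+2t_K^2+2\Psi^2$, and $t_K\to0$. $\square$

The last lemma uses the truncated second moment method; see Ingster and Suslina (2003). Fix $\tau$, $f$ and $\gamma\in(0,1/2)$. Let $M\to\infty$ with $M\log M=o(n)$, and let $1\le H\le M$. Put

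$$u^2=\frac{2(1-\gamma)^2M\ell(M)}{n\int f},$$

so that $u\to0$. Let $\mathbf P_0$ be the law of $X$ when all amplitudes equal 1. Let $\mathbf P_q^\pm$ be its law when $a_j=1\pm u\mathbf 1\{q\mid j\}$. Denote by $\mathbf P^\pm$ the average of $\mathbf P_q^\pm$ over the primes $q\in[(1-\gamma)M,M]$.

**Lemma 4.5** *There are random variables $0\le L^\pm\le d\mathbf P^\pm/d\mathbf P_0$ such that $\mathbf E_0L^\pm\to1$ and $\mathbf E_0(L^\pm-1)^2=o(M/H)$.*

**Proof.** Fix a sign. Let $A_q$ count the observed points in cells whose index is divisible by $q$. Its mean under $\mathbf P_0$ is $\mu_q=(n/q)\int f+O(1)$. The likelihood ratio of $\mathbf P_q^\pm$ to $\mathbf P_0$ is

$$L_q=(1\pm u)^{A_q}e^{\mp u\mu_q}.$$

Under $\mathbf P^\pm_q$, the variable $\log L_q$ has mean $(1+o(1))u^2\mu_q/2\le(1-\gamma+o(1))\ell(M)$ and variance $O(\ell(M))$. Put

$$L_q'=L_q\mathbf 1\{\log L_q\le(1-\gamma/2)\ell(M)\}.$$

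Chebyshev's inequality gives $\mathbf E_0L_q'\to1$, uniformly in $q$. Since $e^{\ell(M)}=2M^2/H\ge M$, we also have

$$\mathbf E_0(L_q')^2\le e^{(1-\gamma/2)\ell(M)}\le2M^{2-\gamma/2}/H .$$

For distinct primes $q,r$ in the range,

$$\mathbf E_0L'_qL'_r\le\mathbf E_0L_qL_r=\exp(u^2\mu_{qr})=\exp\{O(\ell(M)/M+u^2)\}\to1 .$$

By the prime number theorem, the range contains at least $c_\gamma M/\log M$ primes. The average $L^\pm$ of the $L_q'$ therefore satisfies $\mathbf E_0L^\pm\to1$ and $\mathbf E_0(L^\pm)^2\le1+o(M/H)$. As $M/H\ge1$, the lemma follows. $\square$

## 5 Proofs

**Proof of Theorem 3.1.** We always have $|\hat\lambda_n(s)|\le Cn^2(1+X([0,n]))^2$, because the midpoint defining $\hat b$ lies in $J_1$ and $h\ge1/n$. By Lemma 4.3 and the Cauchy–Schwarz inequality,

$$\|(\hat\lambda_n(s)-\lambda_h(s))\mathbf 1_{\mathcal E^c}\|_2=O(n^{-1}).$$

From now on we work on $\mathcal E$, conditionally on $X_1$.

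Put $\bar a_n=\hat N^{-1}\sum_{j<\hat N}a_j=\bar a+O(K/n)$, and $e_j=(j-k)(\hat\tau-\tau)=O(\delta)$. The $j$th kernel in $G$ is centered at $s+(j-k)\tau+e_j$. Its support lies in the window and in the part of cell $j$ covered by (A2). The supports are disjoint. Hence

$$\mathbf E^*G=\frac1{\hat N}\sum_{j<\hat N}a_j\int\kappa(u)\lambda_S(s+e_j+hu)\,du=\frac{\bar a_n}{a_k}\lambda_h(s)+O(\delta),\tag{5.1}$$

$$\mathbf{Var}^*G=\frac1{(1-\epsilon)\hat N^2h}\sum_{j<\hat N}a_j\int\kappa^2(u)\lambda_S(s+e_j+hu)\,du=\frac{\tau\bar a\lambda_S(s)\int\kappa^2+o(1)}{nh}.\tag{5.2}$$

Define

$$Z_n=\frac{a_k}{\bar a_n}(G-\mathbf E^*G)\mathbf 1_{\mathcal E}.$$

It is centered, and by (5.2) its conditional variance on $\mathcal E$ is $(V+o(1))/(nh)$. It is a compensated Poisson integral of a function bounded by $C/(nh)$. So the logarithm of the conditional characteristic function of $\sqrt{nh/V}\,Z_n$ at $t$ equals

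$$-(1+o(1))t^2/2+O\big(|t|^3(nh)^{-1/2}\big).$$

These estimates are uniform on $\mathcal E$, and $\mathbf P(\mathcal E)\to1$. This proves the assertions about $Z_n$.

Write $\bar Y_+=\max(\bar Y,1/n)$ and $\bar b=b_k\bar a_n/a_k$. By (2.2) and (5.1), on $\mathcal E$,

$$R_n=(\hat b-b_k)\frac G{\bar Y_+}+b_kG\Big(\frac1{\bar Y_+}-\frac1{\bar b}\Big)+O(\delta).\tag{5.3}$$

Lemma 4.1 and (4.5) give $\|\bar Y-\bar b\|_\alpha^*\le C(n^{-1/2}+\delta)$ and $\mathbf P^*(\bar Y<\bar b/2)\le2e^{-cn}$. Consequently

$$\|1/\bar Y_+-1/\bar b\|^*_\alpha\le C(n^{-1/2}+\delta).$$

Lemma 4.1 and (5.1) also give $\|G-\bar a_n\lambda_S(s)\|^*_\alpha\to0$ for every $\alpha$. So the second term of (5.3) has conditional $L^2$ norm at most $C(n^{-1/2}+\delta)$, and

$$\|G/\bar Y_+-\lambda(s)/b_k\|_\alpha^*\to0\quad\text{for every }\alpha .$$

For the first term of (5.3), use Hölder's inequality with exponents $2p$ and $2p/(p-1)$, followed by Lemma 4.4. We obtain

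$$\|R_n\|_2^*\le(2+o(1))\frac{\lambda(s)\,t_K}{\sqrt{b_k}}+C\delta+C\sqrt{(K+H^{1/p})/n}.$$

Since $\hat Nb_k=(1+o(1))\,na_k\int wf$,

$$\frac{4\lambda(s)^2t_K^2}{b_k}\le(c_\eta^2+o(1))\frac{2UK\ell(K)}n .$$

Taking the $L^2$ norm over $X_1$ and using Lemma 4.3 proves (3.1). $\square$

**Proof of Corollary 3.1.** We have $\ell(K)\le2\log(2K)$ and $hH^{1/(1+\eta)}\to0$. So (3.1) gives $\|R_n\|_2=o((nh)^{-1/2})$, and the first three assertions follow. For the uniform kernel, Taylor's formula gives

$$\lambda_h(s)=\lambda(s)+\tfrac16\lambda_S''(s)\lambda_L(s)h^2+o(h^2).$$

The last term is $o((nh)^{-1/2})$ when $nh^5=O(1)$. $\square$

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1, since $\|R_n\|_2=o((nh)^{-1/2})$ uniformly in $f$.

For the lower bound, take a smooth non-zero $\psi$ supported in $[-1,1]$ and a constant $A>0$. Consider the short-term intensities

$$\lambda_{S,u}(t)=f_0(t/\tau)+\frac u{\sqrt{nh}}\sum_{j\in\mathbb Z}\psi\Big(\frac{t-s-j\tau}h\Big),\qquad |u|\le A.\tag{5.4}$$

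The perturbation has Hölder norm $O(A(nh^{2\beta+1})^{-1/2})$, so the shapes lie in $\mathcal F_\beta$ for large $n$. Uniformly in $u$, the Fisher information satisfies

$$\int_0^n\frac{(\partial_u\lambda)^2}{\lambda}\,dt\to\mathcal I=\frac{\bar a\int\psi^2}{\tau f_0(x)}.$$

We use the van Trees inequality (Gill and Levit, 1995) with the prior density $A^{-1}\cos^2(\pi u/(2A))$. It shows that every estimator of $u$ has maximal squared risk at least $(\mathcal I+o(1)+\pi^2/A^2)^{-1}$.

The quantity $\lambda_h(s)$ is affine in $u$, with slope $a_k(nh)^{-1/2}\int\kappa\psi$. Hence the lower limit of $nh$ times the minimax risk over (5.4) is at least

$$\frac{a_k^2(\int\kappa\psi)^2}{\mathcal I+\pi^2/A^2}.$$

Let $A\to\infty$ and $\psi\to\kappa$ in $L^2$. The bound tends to $\tau a_k^2f_0(x)\int\kappa^2/\bar a$, which is the value of $V$ at $f_0$. Along (5.4), $V$ converges uniformly to this value. $\square$

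**Proof of Theorem 3.3.** *Upper bounds.* Take $h=1/H_\beta$ and the kernel of part 1. Taylor's formula gives $|\lambda_h(s)-\lambda(s)|\le Ch^\beta$. Both $h^{2\beta}$ and $1/(nh)$ equal $H_\beta/n$, and the default $\epsilon$ satisfies $\epsilon^{-1}\le\log n$. Theorem 3.1 therefore gives, for $M\le Q$,

$$\mathcal R(\hat\lambda_n,M)^{1/2}\le(c_\eta+o(1))\sqrt{\frac{2M\ell(M)}n}+C\sqrt{\frac{M+H+H_\beta}n}.$$

With $H=H_\beta$ this proves the upper bounds in parts 1 and 3, including the constraint at $M=1$. With $H=Q=M$ it proves the upper bound in part 2, after letting $n\to\infty$ and then $\eta\downarrow0$.

*The smoothing lower bound.* Use (5.4) with $K=1$, $a_j=1$, $h=1/H_\beta$ and $\psi(0)=1$. Choose $A$ so small that the shapes stay in $\mathcal F_\beta$. Now $\lambda(s)$ is affine in $u$ with slope $(nh)^{-1/2}$. The van Trees inequality gives $\mathcal R(M)\ge cH_\beta/n$.

*The amplitude lower bounds.* Let $M\to\infty$, and use the laws of Lemma 4.5 with $\tau=\tau_0$, $f=f_0$ and $s=\tau/2$. They all belong to $\Theta(M)$ for large $n$. The target is $\lambda_0=f_0(1/2)$ under $\mathbf P_0$, and $(1\pm u)\lambda_0$ under $\mathbf P_q^\pm$. In all cases $U=(1+o(1))\lambda_0^2/\int f_0$.

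Given an estimator $\lambda^*$, let $y$ be $(\lambda^*-\lambda_0)/(u\lambda_0)$ truncated to $[-1,1]$. Truncation does not increase any of these risks. Therefore

$$\mathcal R(\lambda^*,M)\ge(1-o(1))\,\frac{2(1-\gamma)^2M\ell(M)}n\ \max_\pm\mathbf E_0\big[L^\pm(y\mp1)^2\big].\tag{5.5}$$

First take $H=M$. Then $L^\pm\to1$ in $L^2(\mathbf P_0)$. The maximum in (5.5) is at least the average of its two terms, which equals $\mathbf E_0(1+y^2)+o(1)\ge1-o(1)$. Letting $\gamma\downarrow0$ gives

$$\mathcal R(M)\ge(2+o(1))M\log M/n\quad\text{whenever }M\to\infty .$$

This proves part 2. Together with the smoothing bound, it also proves part 1.

For part 3, take $H=H_\beta$ and argue as in the constrained risk inequality of Brown and Low (1996). The constraint at $K=1$ gives

$$\mathbf E_0y^2=O\big(H/(nu^2)\big)=O\big(H/(M\ell(M))\big).$$

Lemma 4.5 gives $\mathbf E_0(L^+)^2=O(M/H)$. Hence

$$\mathbf E_0[L^+(y-1)^2]\ge\mathbf E_0L^+-2\big(\mathbf E_0(L^+)^2\,\mathbf E_0y^2\big)^{1/2}=1-o(1).$$

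Since $\ell(M)=\log(2M^2/H_\beta)$, part 3 follows from (5.5) on letting $\gamma\downarrow0$.

Finally, suppose that $M\log M\ge cn$ along a subsequence and that $\mathcal R(M)\to0$. Choose integers $M'$ with

$$M'\log M'=o(n),\qquad \frac{M'\log M'}{H_\beta+n\mathcal R(M)}\to\infty .$$

Then $M'\le M$ eventually along the subsequence, while part 2 gives $\mathcal R(M')>\mathcal R(M)$. This contradicts the monotonicity of $\mathcal R$. $\square$

## References

Bebbington, M. and Zitikis, R. (2004). A robust heuristic estimator for the period of a Poisson intensity function. *Methodol. Comput. Appl. Probab.*, **6**, 441–462.

Belitser, E., Serra, P. and van Zanten, H. (2013). Estimating the period of a cyclic non-homogeneous Poisson process. *Scand. J. Statist.*, **40**, 204–218.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

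Castillo, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli*, **13**, 910–932.

Garrido, J. and Lu, Y. (2004). On double periodic non-homogeneous Poisson processes. *Bulletin of the Association of Swiss Actuaries*, **2**, 195–212.

Genton, M.G. and Hall, P. (2007). Statistical inference for evolving periodic functions. *J. Roy. Statist. Soc. B*, **69**, 643–657.

Gervini, D. and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, **39**, 1608–1632.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

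Golubev, G.K. (1988). Estimating the period of a signal of unknown shape corrupted by white noise. *Problems Inform. Transmission*, **24**, 288–299.

Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. *Biometrika*, **87**, 545–557.

Helmers, R. and Mangku, I.W. (2003). On estimating the period of a cyclic Poisson process. *IMS Lecture Notes Monogr. Ser.*, **42**, 345–356.

Helmers, R., Mangku, I.W. and Zitikis, R. (2003). Consistent estimation of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.*, **84**, 19–39.

Helmers, R., Mangku, I.W. and Zitikis, R. (2005). Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.*, **92**, 1–23.

Helmers, R., Mangku, I.W. and Zitikis, R. (2007). A non-parametric estimator for the doubly-periodic Poisson intensity function. Report PNA-R0701, CWI, Amsterdam.

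Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Lu, Y. and Garrido, J. (2005). Doubly periodic non-homogeneous Poisson models for hurricane data. *Statistical Methodology*, **2**, 17–35.

Serra, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

Sun, Y., Hart, J.D. and Genton, M.G. (2012). Nonparametric inference for periodic sequences. *Technometrics*, **54**, 83–96.

Vere-Jones, D. (1982). On the estimation of frequency in point-process data. *J. Appl. Probab.*, **19A**, 383–394.

Vogt, M. and Linton, O. (2014). Nonparametric estimation of a periodic sequence in the presence of a smooth trend. *Biometrika*, **101**, 121–140.
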